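# Computing a Rectilinear Steiner Minimal Tree on Nearly Uniform Random Points Takes $2^{n^{1/2-o(1)}}$ Time, Assuming Randomized Weak ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the exponent $1/2$ in the $2^{O(\sqrt n\log n)}$ time bound for rectilinear Steiner minimal trees cannot be lowered, even for nearly uniform random points, unless 3SAT on $N$ clauses has a randomized $2^{O(N^c)}$-time algorithm for some $c<1$. The points are drawn independently and uniformly from the unit square, less a system of thin cracks of arbitrarily small area. The cracks are chosen before the points are drawn. The bound also holds for arbitrary points displaced by Gaussian noise of standard deviation $1/(\sqrt n\log n)$. The proof rests on a new kind of wire, which carries a bit through $L$ noisy stages at a cost of only $L^{o(1)}$. The case of the square without cracks remains open.

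## 1 Introduction

Steiner's Problem asks for a shortest network joining $n$ given points. When the network must consist of horizontal and vertical segments, as the wiring of a circuit usually must, a solution is called a *Rectilinear Steiner Minimal Tree* (RSMT). Hanan showed that some RSMT lies in the grid of lines through the points [12]. Garey and Johnson showed that the problem is nevertheless NP-complete [10].

Thomborson, Deneen, and Shute turned to random inputs. For points distributed uniformly on the unit square, they found an RSMT in $2^{O(\sqrt n\log n)}$ time with high probability [22, 5]. Three decades later, Fomin, Kolay, Lokshtanov, Panolan, and Saurabh obtained the same bound for all inputs [9]. This leaves a basic question unanswered: does randomness make the problem any easier?

Smoothed analysis [21] supplies the usual framework for such a question. An adversary either chooses a bounded density from which the points are drawn [2, 7], or chooses points that are then displaced by Gaussian noise. Fast approximation algorithms for Steiner trees are known for bounded densities [4]. The tight lower bounds, however, concern points placed exactly where the adversary wants them. Kisfaludi-Bak, Nederlof, and Węgrzycki proved such a bound for rectilinear approximation schemes [15], and Bartlmae proved a nearly tight one for Euclidean schemes [1].

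We prove that randomness does not lower the exponent, even when the density nowhere exceeds the uniform density by more than one percent. Our reduction turns a formula with $N$ clauses into a distribution, and the RSMT of $N^{2+o(1)}$ independent samples decides the formula. The reduction is unconditional. To obtain a lower bound we assume the randomized form of *Weak ETH*: for no $c<1$ does 3SAT have a bounded-error algorithm running in $2^{O(N^c)}$ time. The recently announced refutations of the Exponential Time Hypothesis leave Weak ETH standing [1, 19].

The obstacle is that noise accumulates. A planar layout of the formula has about $N$ wires, each crossing about $N$ others. At every crossing the random points favor one signal slightly over the other. On a long wire these preferences add up to more than the cost of cutting the wire, much as random fields break up a magnet in the argument of Imry and Ma [14]. One can enlarge the gadgets until the noise is negligible. This gives a superpolynomial bound, but it multiplies the number of points by a fixed power of $N$ and so loses the exponent.

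Our wire instead has many encodings of each signal, defined by a tree of random hash functions. Every encoding pays a toll. We choose the tolls so that, with high probability, the cheapest encodings of 0 and of 1 cost nearly the same. The noise may come from any function, fixed in advance, on which each part of the wire has bounded influence. This generality matters, because we know very little about how an RSMT on random points responds to a local change.

Several ingredients are borrowed. Encoding a message by any word in a random bin goes back at least to Gelfand and Pinsker [11]. Lemma 2 is a version of the known fact that a randomly perturbed optimum estimates a partition function [8, 13], and its logarithmic toll resembles the construction of Li and El Gamal [16]. The gaps and face connections of Section 5 are adapted from Garey and Johnson [10]. The new parts are the nested wire, its analysis, and an exact formula for the length of the tree on random points.

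## 2 Formal Description of the Problem

Distances are rectilinear and logarithms are binary. We write $\mathrm{smt}(X)$ for the length of an RSMT on $X$. An algorithm may read as many digits of a coordinate as it likes, and it returns trees as subgraphs of Hanan's grid.

A *region* for $n$ points is a union of cells of an $H\times H$ subdivision of the unit square, where $H\le\sqrt n$. It is *$\epsilon$-full* if it covers at least a fraction $1-\epsilon$ of every axis-parallel subsquare of side $n^{-1/2+\epsilon}$ or more. The uniform density on such a region is at most $1/(1-\epsilon)$.

**Theorem 1** *Fix $\epsilon,\delta\in(0,1/2)$. Consider a randomized algorithm that receives an $\epsilon$-full region and $n$ independent uniform points from it, and runs in $2^{O(n^{1/2-\delta})}$ time. Suppose that one of the following guarantees holds for all large $n$ and all such regions.*

*(a) The algorithm returns an RSMT with probability at least $1/n$.*

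*(b) The algorithm estimates the length of an RSMT to within a factor $1+n^{-1/2-\delta}$ with probability at least $0.9$.*

*Then 3SAT on $N$ clauses has a bounded-error algorithm running in $2^{N^{1-2\delta+o(1)}}$ time.*

**Theorem 2** *The same conclusion follows if a $2^{O(n^{1/2-\delta})}$-time algorithm meets (a) or (b) for every set of $n$ points in the unit square, after each coordinate receives independent Gaussian noise of standard deviation $1/(\sqrt n\log n)$.*

Under randomized Weak ETH, then, the exponent $1/2$ of [9] is optimal in both models. Part (b) also excludes $(1+\alpha)$-approximation in $2^{O((1/\alpha)^{1-\delta})}n^{O(1)}$ time, as one sees by taking $\alpha=n^{-1/2-\delta/4}$. Thus the $2^{O(1/\alpha)}n\log n$ scheme of [15] has the best possible power of $1/\alpha$ on these random inputs too.

We pass through an intermediate problem. A *grid problem* of side $L$ and size $M\ge2$ is an $L\times L$ array of boxes.

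- Each side shared by two boxes holds a *word*, and each box holds a *key*. These are bit strings of prescribed lengths, at most $M$.
- Each box $c$ has a cost $\phi_c\in\{0,\dots,M\}$. It is computed from the key of $c$ and the words on the sides of $c$ by a given circuit of at most $M$ gates.

Write $x$ for the list of words and $\omega$ for the list of keys. The keys are fixed, and the words are chosen to minimize the total cost.

Call a function of several arguments *$\lambda$-Lipschitz* if replacing any one argument changes its value by at most $\lambda$. A minimum of $\lambda$-Lipschitz functions is $\lambda$-Lipschitz. The following lemma, proved in Section 5, says that random points compute a grid problem up to a Lipschitz error.

**Lemma 1** *Fix $\epsilon\in(0,1/2)$. From a grid problem one can compute, in polynomial time, integers $U\ge1$ and $H=LM^{O(1)}$, and for any $\omega$ a union $A_\omega$ of unit cells of an $H\times H$ square. Each $A_\omega$ covers at least a fraction $1-\epsilon$ of every subsquare whose side exceeds a fixed power of $M$.*

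*Let $n=\lceil10H^2\ln H\rceil$. In polynomial time one can sample a point set $X$, without reference to $\omega$, such that each $X_\omega=X\cap A_\omega$ is distributed as $n$ independent uniform points of $A_\omega$. With probability at least $1-H^{-8}$, there are a number $\Lambda_0$ and a $\frac12$-Lipschitz function $R$ of the words and keys, both depending on $X$, such that for all $\omega$*

$$\mathrm{smt}(X_\omega)=\Lambda_0+U\min_x\Big[\sum_c\phi_c(x,\omega)+R(x,\omega)\Big].\tag{1}$$

*In that event, a minimizing $x$ can be read from any RSMT on $X_\omega$ in polynomial time.*

## 3 Description of the New Reduction

We start from the quasilinear PCP theorem [3, 6], in bounded-occurrence form [20]. There are constants $q$ and $\gamma>0$, and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $N_1$ clauses, where $N\le N_1\le N\log^{O(1)}N$. Each variable of the new formula occurs at most $q$ times. If the old formula is satisfiable, so is the new one. Otherwise every assignment falsifies at least $\gamma N_1$ new clauses. We assume throughout that $N$ is large.

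Let $L\le4N_1$ be the total number of variables and clauses. Give each of them a box on the diagonal of an $L\times L$ array. For each occurrence of a variable in a clause, run a *wire* along the variable's row and then along the clause's column. The wire has one *leaf* on each side that it crosses. So it has at most $2L$ leaves, and each side holds $O(1)$ leaves.

Put

$$J=\lceil\sqrt{\log 2L}\,\rceil,\qquad b=2^J,\qquad m_j=2^{J-j}b^2,\qquad W_j=128^j,\qquad \Delta=b^{10}.$$

Then $b=L^{o(1)}$ and $b^J\ge2L$. For $0\le j\le J$ we have $b^2\le m_j\le b^3$ and $W_jm_j\le\Delta$.

Cut each wire into consecutive blocks of $b^j$ leaves, the last possibly shorter. These blocks are the *nodes* of level $j$. They form a tree in which each node has at most $b$ children and the root has level $J$.

Each node $v$ of level $j<J$ receives an independent, uniformly random, invertible affine map $\pi_v$ of $GF(2)^{m_j}$. Write $\pi_v(w)=(z,y)$, where each half has $m_{j+1}$ bits, and regard $y$ as an integer from $1$ to $2^{m_{j+1}}$. Given the word $w$, the node passes $z$ to its parent and charges a *toll* of $W_j\lfloor\log y\rfloor\le\Delta$.

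A *labeling* gives each leaf a word of $m_0$ bits. Passing a leaf's word up through its ancestors produces its *reading* at each level. The toll of a node is computed from the reading of its first leaf.

A labeling is *coherent at $v$* if, for every node $u$ in the subtree of $v$, all leaves of $u$ have the same reading at the level of $u$. The common reading at the level of $v$ is the *word of $v$*. Any word of $v$ can be attained with no tolls below $v$, by choosing $y=1$ at every proper descendant.

Two consecutive leaves whose lowest common ancestor has level $j$ form a *break of level $j$* if their level-$j$ readings differ. By induction on the level, a wire is coherent at its root exactly when it has no breaks. The penalty for a break of level $j$ is

$$P_j=2b\Delta\cdot3^{J+1-j}.$$

Let $\mathrm{cost}(x)$ be the sum of all tolls and penalties of the labeling $x$.

The *signal* at either end of a wire is the first bit of the level-$J$ reading of the leaf at that end. A variable box is *unhappy* if its signals are not all equal. A clause box is *unhappy* if its signals falsify the clause. Let $P=10\Delta\lceil q/\gamma\rceil$, and let $s\in\{0,1\}$ be a switch. Our grid problem has total cost

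$$\mathrm{cost}(x)+P\cdot(\text{number of breaks})+sP\cdot(\text{number of unhappy boxes}).\tag{2}$$

To see that (2) is a grid problem, let the word on a side be the list of its leaf words. Store $s$ in the key of each diagonal box. Store $\pi_v$ in just two keys: those of the box before the first leaf of $v$ and the box after its last leaf. Every toll, break, and signal can now be computed within one box, because the nodes whose maps it requires all begin or end there. The size is $M=b^{O(1)}$, so Lemma 1 uses

$$n=N^2\,2^{O(\sqrt{\log N})}$$

points.

## 4 How Much Can Noise Bias a Wire?

The function $R$ may vary by an amount of order $L$ over the labelings of one wire. We show that, with high probability, it favors one word at the root over another by at most $\Delta=L^{o(1)}$. Write $\operatorname{osc}g=\max g-\min g$. We begin with a single node.

**Lemma 2** *Let $W>0$, and let $g$ be a real function on $GF(2)^{2K}$ with $\operatorname{osc}g\le WK/2$. Let $\pi$ be a uniformly random invertible affine map, fix $z\in GF(2)^K$, and put*

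$$Y=\min_{1\le y\le2^K}\big[g(\pi^{-1}(z,y))+W\lfloor\log y\rfloor\big].$$

*Then $\mathbb E\,2^{|Y-\mathbb EY|/(2W)}\le(K+4)^2$.*

*Proof.* Let $w_y=\pi^{-1}(z,y)$. Each $w_y$ is uniform, and any two of them form a uniform pair of distinct words. Define $\bar g$ by $2^{-\bar g/W}=\mathbb E_w2^{-g(w)/W}$, with $w$ uniform. Both $Y$ and $\bar g$ lie between $\min g$ and $\max g$.

Bounding a maximum by a sum gives

$$\mathbb E\,2^{(\bar g-Y)/W}\le\sum_y2^{-\lfloor\log y\rfloor}\le K+1.$$

Hence $\Pr[Y<\bar g-tW]\le(K+1)2^{-t}$.

We claim that $\Pr[Y>\bar g+tW]\le2^{1-t}$. This is immediate if $t<1$ or $t\ge K/2$. Otherwise, let $Z$ count the $y$ for which $g(w_y)+W\log y\le\bar g+tW$. Since $t+(\bar g-g(w))/W\le K$ for all $w$,

$$\mathbb EZ=\mathbb E_w\big\lfloor2^{\,t+(\bar g-g(w))/W}\big\rfloor\ge2^t-1.$$

The events counted by $Z$ have the form $w_y\in S_y$, with $S_1\supseteq S_2\supseteq\cdots$. For $y<y'$ their joint probability is

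$$\frac{|S_{y'}|}{4^K}\cdot\frac{|S_y|-1}{4^K-1},$$

which is at most the product of their probabilities. So $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr[Z=0]\le1/\mathbb EZ\le2^{1-t}$. This proves the claim.

Thus $V=2^{|Y-\bar g|/(2W)}$ satisfies $\Pr[V>u]\le(K+3)/u^2$ for $u\ge1$, and $\mathbb EV\le K+4$. By Jensen's inequality, $2^{|\mathbb EY-\bar g|/(2W)}\le K+4$ as well. The lemma follows from the triangle inequality. $\Box$

So one node turns variations of size $WK$ into fluctuations of size about $W\log K$. There is room to add up $b$ of these before the next level reduces them again.

Let $v$ be a node. A *disturbance* for $v$ is a 1-Lipschitz function $R$ of the words on the leaves of $v$ and the maps of the proper descendants of $v$. Let $\Phi_v(w)$ be the minimum of $R$ plus the tolls of those descendants, over labelings that are coherent at $v$ with word $w$.

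**Lemma 3** *For every node $v$ of level $j$ and every disturbance for $v$,*

$$\Pr[\operatorname{osc}\Phi_v>W_jm_j/4]\le2^{-2m_j}.$$

*Proof.* At level 0 the oscillation is at most 1. Assume the lemma at level $j$, and let $v$ have level $j+1$. Put $W=W_j$ and $K=m_{j+1}=m_j/2$. Let $u_1,\dots,u_k$ be the children of $v$, let $\pi_1,\dots,\pi_k$ be their maps, and let $\theta$ denote all deeper maps.

Replace $\pi_1,\dots,\pi_k$ by identity maps where they occur as arguments of $R$, and only there. Let $F_z$ be the resulting value of $\Phi_v(z)$. Then $|F_z-\Phi_v(z)|\le b$. Adding a constant to the first half of each $\pi_i$ preserves the distribution of the maps and permutes the $F_z$. Consequently $\mu=\mathbb E[F_z\mid\theta]$ does not depend on $z$.

Fix $z$ and $i$. Minimize over the leaves of the other children, requiring each of them to be coherent and to pass up $z$, and include their tolls and those of their descendants. For fixed maps in the other subtrees, the result is a disturbance for $u_i$. Let $g_i$ be the corresponding function $\Phi_{u_i}$. It does not depend on $\pi_i$, and

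$$F_z=\min_y\big[g_i(\pi_i^{-1}(z,y))+W\lfloor\log y\rfloor\big].$$

Let $B_i$ be the event that $\operatorname{osc}g_i>WK/2$. By induction, $\Pr[B_i]\le2^{-4K}$. Even on $B_i$ we have $\operatorname{osc}g_i\le b^J$, since every word can be attained without tolls and there are at most $b^J$ leaves.

Write $\mathbb E_i$ for the average over $\pi_i$, and $\mathbb E_{>i}$ for the average over $\pi_{i+1},\dots,\pi_k$. The sum

$$F_z-\mu=\sum_i\mathbb E_{>i}[F_z-\mathbb E_iF_z]$$

telescopes. It gives $|F_z-\mu|\le\sum_i\xi_i+b^J\sum_i\zeta_i$, where

$$\xi_i=\mathbb E_{>i}\big[\,|F_z-\mathbb E_iF_z|\,(1-\mathbf 1_{B_i})\big],\qquad\zeta_i=\mathbb E_{>i}\mathbf 1_{B_i}.$$

The quantity $\xi_i$ depends only on $\theta,\pi_1,\dots,\pi_i$. Lemma 2 and Jensen's inequality give $\mathbb E_i2^{\xi_i/(2W)}\le(K+4)^2$, whatever the earlier maps may be. Since $b^2\le K\le b^3$ and $b$ is large,

$$\mathbb E\,2^{\sum_i\xi_i/(2W)}\le(K+4)^{2b}\le2^K.$$

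Markov's inequality now yields

$$\Pr\Big[\sum_i\xi_i>10WK\Big]\le2^{-4K},\qquad\Pr\Big[b^J\sum_i\zeta_i>1\Big]\le b^{J+1}2^{-4K}.$$

Sum over the $2^K$ words $z$. Except with probability $(1+b^{J+1})2^{-3K}\le2^{-2K}$,

$$\operatorname{osc}\Phi_v\le2(10WK+1+b)\le32WK=W_{j+1}m_{j+1}/4.\qquad\Box$$

Lemma 3 allows any disturbance, so the minimum over all the other wires can be absorbed into $R$. This is how we deal with crossings.

**Lemma 4** *Let $u_1,\dots,u_k$ be nodes with disjoint sets of leaves, and let $w_1,\dots,w_k$ be fixed words. Let $R$ be a 1-Lipschitz function of their leaf words and the maps of their proper descendants. Minimize $R$ plus the tolls of those descendants over labelings coherent at every $u_i$. Except with probability $k2^{-2b^2}$, requiring each $u_i$ to have word $w_i$ raises this minimum by at most $k\Delta$.*

*Proof.* Impose the requirements one at a time. At step $i$, fix the maps below the other nodes and minimize over their leaves, subject to coherence and the earlier requirements. This gives a disturbance for $u_i$. The step costs at most $\operatorname{osc}\Phi_{u_i}$, and Lemma 3 applies. $\Box$

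**Lemma 5** *Suppose the wires have $\nu$ nodes in all, and let $R$ be a 1-Lipschitz function of all leaf words and maps. Except with probability $\nu2^{-2b^2}$, some labeling without breaks minimizes $R+\mathrm{cost}$.*

*Proof.* We impose coherence at one node after another, in order of increasing level, and show that the minimum never rises. Let $v$ be the next node, of level $j\ge1$. Fix all maps except those of the proper descendants of the children of $v$.

Add to $R$ the tolls and penalties that involve no leaf of $v$. Minimize this sum over the leaves outside $v$, subject to the earlier requirements, and call the result $R'$. It is 1-Lipschitz. Let $\mu$ be the minimum of $R'$ plus the tolls strictly below the children, over labelings coherent at each child.

A labeling that meets the earlier requirements but is not coherent at $v$ has a break of level $j$ inside $v$. Its value is at least $\mu+P_j$.

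On the other hand, apply Lemma 4 to the children $u_i$, with $w_i=\pi_{u_i}^{-1}(0,1)$. We obtain a labeling that is coherent at $v$ and in which the children pay no toll. The terms not yet counted are at most $J$ tolls of $v$ and its ancestors, and at most two breaks of level above $j$ at the ends of $v$. The value is therefore at most

$$\mu+b\Delta+J\Delta+2P_{j+1}\le\mu+P_j.$$

Each node serves as a child at most once, which gives the stated probability. $\Box$

## 5 Building the Region

We now prove Lemma 1. We convert the grid problem into a planar formula, and then cut the square along a drawing of that formula.

**The formula.** Introduce one *shared* variable for each bit of each word. In each box, lay out a NAND circuit for $\phi_c$, with bounded fan-out, on a grid of side $M^{O(1)}$. The shared variables lie at evenly spaced points on the sides of the box. Then make the following replacements. Each is local, and can be drawn after refining the grid by a constant factor.

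1. Replace each crossing by a planar crossover circuit [18]. Tie each shared variable to a copy in each of its two boxes by a pair of implications.
2. Express each gate $g=\mathrm{NAND}(u,v)$ by the clauses $(g\vee u)$, $(g\vee v)$, $(\bar g\vee\bar u\vee\bar v)$. For each key bit $u$, include both unit clauses $(u)$ and $(\bar u)$. Call these two clauses *twins*.
3. Replace each unshared variable that occurs more than once by a cycle of implications, with one copy per occurrence, as in [17].

Each literal now occurs at most twice. Draw a vertex for each literal and each clause, an edge for each occurrence, and an edge between complementary literals. This graph is planar, because the occurrences of one sign are consecutive around every variable. Its degrees are at most three.

4. On each occurrence edge insert a *relay*. That is, replace the literal $u$ in its clause by a new variable $v$, and add the clause $(u\vee\bar v)$. Draw the new clause, $\bar v$, and $v$ in this order on a straight part of the edge. Shorten the last edge of each twin to a single grid step.

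We obtain a plane grid drawing of side $LM^{O(1)}$. Each box has at most $Q=M^{O(1)}$ variables and clauses. Its unshared variables are called *private*. Let $\Psi_\omega$ be the formula that keeps, from each pair of twins, the one agreeing with $\omega$. Because circuits compute functions, it has the following property.

> (F) For any key and any values of its shared variables, the clauses of box $c$ can be satisfied by setting its private variables. In every such solution, designated private variables $o_{c,0},o_{c,1},\dots$ spell $\phi_c$ in binary.

**The islands.** Enclose the drawing in a square with a margin of one grid cell. Divide each cell into $r\times r$ *fine* cells, where $r=\lceil8/\epsilon\rceil$. Call the literal vertices *sites*, and call the four fine edges at a site its *arms*. We form three kinds of *islands*.

- A variable island is the path joining two complementary literals.
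- A clause island is a clause vertex together with its edges.
- A face island consists of all fine cells in one face that do not touch the drawing, together with all arms that point into that face.

Each island is connected, and different islands meet only at sites.

Let $\kappa$ be a large absolute constant, and put $U=\kappa Q$ and $D=\kappa QMU$. Scale the fine edges to length $1000D$. From each arm $a$, erase the part at distance less than $d_a$ from its site. Here $d_a=D$, with one exception: the arm joining the positive literal of $o_{c,i}$ to its variable island has $d_a=D+2^iU\le2D$.

Disjoint cells or edges of the fine grid are at least $1000D$ apart. So the islands are at least $2D$ apart, and they have the following property.

> (S) If two or more points lie on distinct islands, at pairwise distances less than $1000D$, then they lie on distinct arms of one site.

An island is *present* for $\omega$ unless it belongs to a discarded twin. Let $A_\omega$ be the union of the unit squares centered at integer points of the present islands. It lies in a square of side $H=LM^{O(1)}$ and covers at least a fraction $(1-2/r)^2$ of every original cell. Hence it covers at least a fraction $(1-2/r)^4\ge1-\epsilon$ of every subsquare that is $r$ or more original cells wide.

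To sample $X$, draw $n$ uniform points from the region for the all-zero keys. Then copy the points on each present twin to the other twin, by an isometry of the grid. Every $X_\omega$ has the required distribution. Except with probability $H^2e^{-n/H^2}\le H^{-8}$, every unit square of every island contains a point. We assume this from now on, and we use no other consequence of randomness.

**The shape of an RSMT.** Let $T$ be an RSMT on $X_\omega$. For each present island $B$, let $T_B$ be the smallest subtree of $T$ containing the points in the squares of $B$.

**Lemma 6** *Each $T_B$ lies within distance $300$ of $B$.*

*Proof.* The points of $B$ are linked by steps of length at most 3. It therefore suffices to consider the path in $T$ between two points $p,p'$ that are this close. Since the islands are far apart, we need only show that this path stays within distance 272 of $X_\omega$.

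Suppose some point $o$ of the path is farther away. The square of half-side 136 about $o$ then contains no input point. The part of $T$ inside it has length at most 1088, for otherwise we could replace that part by the perimeter.

Follow the path from $o$ for a length of 68, and cut this stretch into 17 pieces of length 4. Each piece has a branch point in its interior, for otherwise we could delete it and join $p$ to $p'$ directly. These branch points start disjoint branches, each of which must reach an input point. Each branch thus has length at least 68 inside the square. But $17\cdot68>1088$. $\Box$

In particular the $T_B$ are disjoint. The closures of the components of $T\setminus\bigcup_BT_B$ are called *connectors*. A connector is a tree whose leaves lie on distinct subtrees $T_B$.

We shall need two estimates for a set of two or more arms at one site. A connected network passing within 300 of the unerased part of each arm has length at least

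$$\sum_ad_a-1200,\tag{3}$$

because its length is at least the width plus the height of its bounding box. Conversely, input points next to the tips of these arms can be joined by a star of length at most

$$\sum_ad_a+4.\tag{4}$$

**Lemma 7** *The leaves of each connector lie within $300$ of distinct arms of a single site. Different connectors use different sites.*

*Proof.* Deleting a connector with $k$ leaves splits $T$ into $k$ subtrees, none of which divides an island. The present islands are all linked to one another through sites. By (4), the subtrees can be rejoined by $k-1$ paths of length at most $5D$ each. So the connector has length at most $5Dk$.

Cut a tour around the connector into at most $1+k/25$ pieces of length at most $250D$. By (S) and Lemma 6, each piece contains at most four leaves. Thus $k\le4+4k/25$, which forces $k\le4$. The connector therefore has length at most $20D$, and (S) proves the first statement.

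Suppose two connectors, with $k$ and $k'$ leaves, use the same site. Deleting both leaves $k+k'-1$ subtrees. Choose one of the $k+k'$ leaves in each subtree, and join the corresponding arms by a star. By (3) and (4), this saves at least $D-2404>0$, a contradiction. $\Box$

**The length of an RSMT.** For any set $\tau$ of arms, let $\Lambda(\tau)$ be the infimum of the total length of the following items.

- For each island $B$, present or not, a connected network containing its points of $X$.
- For each site with two or more arms in $\tau$, a connected network which, for each such arm, meets the network of that arm's island within 300 of the unerased part of the arm.
- For each arm $a\in\tau$ that is alone at its site, a charge of $d_a$.

Put $\eta(\tau)=\Lambda(\tau)-\sum_{a\in\tau}d_a$. Adding or removing one arm changes $\eta$ by at most 1204. Indeed, we can keep all the other networks, rebuild the one at that site, and apply (3) and (4).

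Regard the arms as the edges of a bipartite multigraph on sites and islands. A *cover* for $\omega$ is a set $C$ of sites containing a literal of every variable and a literal of every clause of $\Psi_\omega$. Let $G(C,\omega)$ be the subgraph induced by $C$ and the present islands.

This subgraph is connected. One of the two sites of each relay is in $C$, and it has arms into the faces on both sides of its edge. The edges without relays form a matching, so they cannot separate one face from another. Thus all face islands lie in one component. Every site has an arm into some face, and every other present island has an arm at a site of $C$.

Let $\Lambda_1$ be the sum of the Steiner lengths of the absent islands. It does not depend on $\omega$, because twins carry congruent point sets. We claim that

$$\mathrm{smt}(X_\omega)+\Lambda_1=\min_{C,\tau}\Lambda(\tau),\tag{5}$$

where $C$ ranges over covers and $\tau$ over spanning trees of $G(C,\omega)$. Any such $\tau$ yields a connected network on $X_\omega$, which proves one inequality. For the other, Lemma 7 shows that the arms used by the connectors of $T$ form such a tree, and that $T$ itself supplies the required networks.

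A spanning tree of $G(C,\omega)$ has $|C|$ arms plus a constant. Hence

$$\Lambda(\tau)=\text{constant}+D|C|+\sum_{a\in\tau}(d_a-D)+\eta(\tau).\tag{6}$$

**Lemma 8** *Suppose the vertex sets of $G(C,\omega)$ and $G(C',\omega')$ differ in $t$ vertices. Then any spanning tree of the first can be changed into a spanning tree of the second by adding or removing at most $7t$ arms.*

*Proof.* Attach the new sites to face islands, and then attach the new islands to sites. Next delete the unwanted islands, and finally the unwanted sites, one at a time. The induced graph stays connected throughout. Each deletion removes at most four arms, and at most three are needed to reconnect the tree. $\Box$

*Proof of Lemma 1.* We first show that an optimal cover in (5) never contains both literals of a variable.

Suppose it does, and the variable is private to box $c$. For each shared variable of $c$, choose a value whose literal is in the cover. Replace the private literals of $c$ by a solution from (F). If instead the variable is shared, delete one of its literals and do the same in both adjoining boxes. In either case we obtain a smaller cover that differs in $O(Q)$ sites. By (6) and Lemma 8, the value falls by at least $D-O(QMU)$. This is positive for large $\kappa$, a contradiction.

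The optimal covers are therefore satisfying assignments of $\Psi_\omega$. All satisfying assignments have the same size. For any of them, each variable island has only one arm in $G(C,\omega)$, and $\tau$ must use that arm. By (F),

$$\sum_{a\in\tau}(d_a-D)=U\sum_c\phi_c(x,\omega),$$

where $x$ lists the values of the shared variables.

Define $R(x,\omega)$ to be the minimum of $\eta(\tau)/U$ over all satisfying assignments $C$ of $\Psi_\omega$ that extend $x$ and all spanning trees $\tau$ of $G(C,\omega)$. Then (5) and (6) give (1). After a change in one word or one key, (F) restores a satisfying assignment by altering at most two boxes. By Lemma 8, $R$ changes by $O(Q/U)$, which is at most $\frac12$ for large $\kappa$.

Finally, the sites used by the connectors of any RSMT form an optimal cover. Its shared variables give a minimizing $x$. $\Box$

## 6 Proofs of the Theorems

*Proof of Theorem 1.* Apply Lemma 1 to the grid problem (2), and rescale to the unit square when calling the algorithm. Since $M=n^{o(1)}$, all the regions are $\epsilon$-full. Sample $X$ and the maps independently. For every choice of maps and switch, the algorithm receives an input of exactly the promised kind.

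Condition on an $X$ for which (1) holds. Let $R_s$ be $R$ with the switch set to $s$, and let $\mathrm{OPT}_s$ be the corresponding minimum in (1). Each map occurs in two keys, so $R_0$ is a 1-Lipschitz function of the leaf words and maps. The switch occurs in $L$ keys, so $|R_1-R_0|\le2N_1$. The failure probabilities of Lemmas 1, 4, and 5 total $o(1/n)$, and we set those events aside.

Let $\mu$ be the minimum of $R_0+\mathrm{cost}$. By Lemma 5 it is attained without breaks, so

$$\mathrm{OPT}_0=\mu.$$

Suppose the formula is satisfiable. Fix a satisfying assignment, and use Lemma 4 to give the roots of the wires the corresponding signals. There are at most $3N_1$ wires. The resulting labeling has no breaks and no unhappy boxes, so

$$\mathrm{OPT}_1\le\mu+3N_1\Delta+2N_1\le\mu+4N_1\Delta.\tag{7}$$

Now take any labeling, and assign to each variable one of the signals at its box. For each falsified clause, either its box is unhappy, or one of its wires has a break, or the box of one of its variables is unhappy. Each such fault accounts for at most $q$ clauses. So if $\gamma N_1$ or more clauses are falsified, the value of the labeling for $s=1$ is at least

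$$\mu+P\gamma N_1/q-2N_1\ge\mu+9N_1\Delta.\tag{8}$$

In case (a), call the algorithm with $s=1$ and try to read an assignment from its output. Accept if that assignment falsifies fewer than $\gamma N_1$ clauses. An unsatisfiable formula is never accepted. By (7) and (8), a satisfiable one is accepted with probability at least $(1-o(1))/n$. Repeat the whole experiment $4n$ times.

In case (b), call the algorithm with $s=0$ and with $s=1$, using the same $X$ and the same maps. The second length exceeds the first by at most $4UN_1\Delta$ if the formula is satisfiable, and by at least $9UN_1\Delta$ if it is not. Before rescaling, each length is $O(H\sqrt n)=O(n)$. So with probability at least $0.8$, both estimates have error $O(n^{1/2-\delta})=o(N_1)$. Their difference decides the formula with probability at least $0.8-o(1)$.

In both cases the total time is $n^{O(1)}2^{O(n^{1/2-\delta})}=2^{N^{1-2\delta+o(1)}}$. $\Box$

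*Proof of Theorem 2.* Use the same construction with $\epsilon=1/4$, but sample $X$ differently. Place one point at the center of each unit square of the region for the all-zero keys, add the Gaussian noise, and copy the twins as before. For each $\omega$, the points belonging to the present islands have the promised distribution.

Now $H^2/2\le n\le H^2$, so the standard deviation before rescaling is at most $\sqrt2/\log n$. With probability $1-o(1/n)$, every point stays in its own square. This is all that Section 5 requires, and the rest of the proof is unchanged. $\Box$

## 7 Future Work

We have shown that, under randomized Weak ETH, the exponent $1/2$ first obtained in [22] is optimal for points drawn uniformly from nearly all of the square. Several questions remain.

- The exactly uniform distribution is not covered. A faster algorithm for it would have to fail on some $\epsilon$-full region. So its analysis could not rest only on the even spread of the points at scales above $n^{-1/2+\epsilon}$.
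- Our densities vanish on the cracks. For densities bounded above and below by positive constants, one would need wires that also tolerate a constant rate of faulty gadgets.
- Sections 3 and 4 do not mention Steiner trees. An analogue of Lemma 1 for the Euclidean traveling salesman problem, or for Euclidean Steiner trees, would give the same lower bound for that problem.
- The reduction loses a factor $2^{O(\sqrt{\log N})}$ in the number of points. It may be possible to make this loss polylogarithmic.
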